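# A short convergence proof for multiscale Q-learning, with a corrected limiting inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Bhatnagar and Lakshmanan (2016) state that their two-timescale Q-learning algorithm converges almost surely to a closed connected internally chain transitive invariant set of a certain differential inclusion. A two-state example shows that this is false for the inclusion they specify. We correct the inclusion and give a short, self-contained proof of the same conclusion, for the same algorithm and under the same assumptions. We also show that a slight enlargement of the published inclusion is valid if each perturbation is held for many steps and a Sard-type condition is met.

**Keywords** Q-learning · Two-timescale stochastic approximation · Simultaneous perturbation · Differential inclusion · Chain recurrence

## 1 Introduction

Reinforcement learning algorithms control a Markov decision process (MDP) from observed transitions. On large problems they are combined with function approximation, and Q-learning may then diverge (Baird 1995). Bhatnagar and Lakshmanan (2016), henceforth BL, proposed a variant called QW-FA. A slow temporal difference recursion updates a Q-value parameter $\theta$. A fast simultaneous perturbation recursion updates a policy parameter $w$. Their main result, Theorem 3, describes the limit set of $\theta_n$ by a differential inclusion (DI) in which $w$ stays near the Kuhn–Tucker points of the average Q-value.

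That theorem cannot be proved as printed, because it is false. The perturbation changes at every step, so the Markov chain has no time to settle under the perturbed policy. In our example the fast dynamics ascends the function it is meant to descend. We prove two results in its place.

- Theorem 1 keeps BL's algorithm, hypotheses and conclusion, but builds the DI from the actual mean updates. Corollary 1 restates it with BL's projection operator.
- Theorem 2 recovers a description by Kuhn–Tucker points. It requires held perturbations, one more assumption, and a slightly wider DI than BL's.

BL's argument relies on the Kushner–Clark theorem, on perturbation theory for Markov chains, and on the theories of Markov noise and recursive inclusions in Borkar (2008). The closest later results also use substantial machinery. Yaji and Bhatnagar (2020) assume a globally attracting set for the fast dynamics, and use set-valued approximation and measure-valued limits. Borkar (2024) needs no such attractor and obtains a finer DI than ours, in terms of invariant measures. His proof is for unprojected recursions and uses measure-valued limits and martingale problems. Crisafulli and Teel (2026) build the slow DI from a set containing all joint limit points of the two iterates. Singh et al. (2026) treat polyhedral projections through the Skorokhod map, for a contractive fast recursion.

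Our proof of Theorem 1 consists of four short lemmas. Beyond basic facts on finite Markov chains, it uses only martingale convergence, the Arzelà–Ascoli theorem and the finite-dimensional minimax theorem. Two devices keep it short. We average the noise inside a scalar inequality from which the projection has already disappeared. We also never prove that $w_n$ converges: a counting argument shows that its transients take negligible slow time.

Several ingredients are classical. Averaging by the Poisson equation is due to Métivier and Priouret (1984). Describing constrained motion by inequalities for squared distances comes from monotone operator theory (Brezis 1973). Cutting a trajectory into a chain follows Benaïm (1999) and Benaïm et al. (2005). Lemma 6 adapts the critical value argument of Benaïm (1999, Proposition 6.4); see Tadić and Doucet (2017) for biased gradient search. Holding a perturbation over a block of steps appears in Bhatnagar et al. (2003).

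Section 2 describes the algorithm and the published statement. Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes. An Appendix contains three proofs that are not needed for Theorem 1.

## 2 The framework and algorithm

### 2.1 The framework

The MDP has a finite state space $S$, finite action sets $A(i)$, transition probabilities $p(i,a,j)$, costs $g(i,a)$ and discount factor $\gamma\in(0,1)$. Q-values are approximated by $\theta^T\phi_{i,a}$ with $\theta\in D\subset\mathbb R^d$. The policy with parameter $w$ chooses action $a$ in state $i$ with probability $\pi_w(i,a)$. The iterates $w_n$ lie in a set $C\subset\mathbb R^N$, and $\delta>0$ is the size of the perturbations.

**Assumption 1** *For $w$ in an open set containing $C+[-\delta,\delta]^N$, the probabilities $\pi_w(i,a)$ are positive and continuously differentiable, and the state chain under $\pi_w$ is irreducible and aperiodic.*

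**Assumption 2** *$C$ and $D$ are nonempty, compact and convex.*

**Assumption 3** *The step-sizes $a(n)$ and $b(n)$ are positive, square summable and not summable. Also $b(n)/a(n)\to0$, $a(n+1)/a(n)\to1$ and $b(n+1)/b(n)\to1$.*

These conditions are contained in BL's Assumptions 1–5. BL state positivity and smoothness on $C$, but their algorithm and proof use the policies at the perturbed parameters, so we make the larger domain explicit.

Let $d_w$ be the stationary law of the state under $\pi_w$. The average Q-value and the mean temporal difference update under $\pi_w$ are

$$R(\theta,w)=\sum_{i,a}d_w(i)\pi_w(i,a)\,\theta^T\phi_{i,a},$$

$$h(\theta,w)=\sum_{i,a,j,a'}d_w(i)\pi_w(i,a)p(i,a,j)\pi_w(j,a')\,\phi_{i,a}\big(g(i,a)+\gamma\theta^T\phi_{j,a'}-\theta^T\phi_{i,a}\big).$$

### 2.2 The algorithm QW-FA

The Hadamard construction supplies vectors $e_0,\dots,e_{P-1}\in\{\pm1\}^N$ with

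$$\sum_l e_l=0,\qquad \frac1P\sum_l e_le_l^T=I.\tag{2.1}$$

For an integer $L\ge1$ put $\Delta_n=e_{\lfloor n/L\rfloor \bmod P}$. **BL's algorithm is the case $L=1$.**

At step $n$ the policy $\pi_{w_n+\delta\Delta_n}$ is used to draw an action $Z_n$ in the current state $X_n$, and a second action $Z_n'$ in the next state $X_{n+1}$ (BL, Remark 1). With $\Gamma_1,\Gamma_2$ the Euclidean projections onto $D,C$, the updates are

$$\theta_{n+1}=\Gamma_1\big(\theta_n+b(n)H(\theta_n,\xi_n)\big),\qquad w_{n+1}=\Gamma_2\big(w_n+a(n)U(\theta_n,\xi_n)\big).\tag{2.2}$$

Here $\xi_n=(X_n,Z_n,X_{n+1},Z_n',\,n \bmod PL)$, and for $\xi=(i,a,j,a',l)$,

$$H(\theta,\xi)=\phi_{i,a}\big(g(i,a)+\gamma\theta^T\phi_{j,a'}-\theta^T\phi_{i,a}\big),\qquad U(\theta,\xi)=-\frac{\theta^T\phi_{i,a}}{\delta}\,\Delta_l .$$

We call $l$ the phase. Let $K$ bound $\|H\|$ and $\|U\|$, and write $y_n=(\theta_n,w_n)$.

The slow and fast clocks are $t(n)=\sum_{k<n}b(k)$ and $\tau(n)=\sum_{k<n}a(k)$. Let $\bar\theta$ and $\bar w$ be the piecewise linear paths with $\bar\theta(t(n))=\theta_n$ and $\bar w(\tau(n))=w_n$. Both are $K$-Lipschitz. The limit set to be described is

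$$G=\bigcap_{s\ge0}\overline{\bar\theta([s,\infty))}.$$

### 2.3 The published statement

A solution of a DI is an absolutely continuous path in the constraint set that satisfies the DI almost everywhere.

**Definition 1** An *$(\eta,T)$-chain* from $x'$ to $x''$ consists of solutions $x_1,\dots,x_n$ and times $T_1,\dots,T_n>T$, with $n\ge1$, such that

$$\|x_1(0)-x'\|\le\eta,\qquad \|x_i(T_i)-x_{i+1}(0)\|\le\eta\quad(i<n),\qquad \|x_n(T_n)-x''\|\le\eta .$$

A point is *chain recurrent* if it has such a chain to itself for all $\eta,T>0$. A compact set is *internally chain transitive* if, for all $\eta,T>0$, any two of its points are joined by such a chain lying in the set. A set is *invariant* if through each of its points passes a solution, defined on $\mathbb R$, that stays in the set.

The normal cone of a closed convex set $B$ at $x\in B$ is

$$\mathcal N_B(x)=\{\nu:\langle\nu,z-x\rangle\le0\text{ for all }z\in B\}.$$

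Let $w(\theta)=\{w\in C:-\nabla_wR(\theta,w)\in\mathcal N_C(w)\}$ be the set of Kuhn–Tucker points. For $\epsilon\ge0$ put

$$h_\epsilon(\theta)=\{h(\theta,w):w\in C,\ \operatorname{dist}(w,w(\theta))\le\epsilon\}.$$

Let $\gamma_1(\beta;v)=\lim_{s\downarrow0}(\Gamma_1(\beta+sv)-\beta)/s$. For a set-valued map $k$ on $D$, BL's projection operator is

$$\hat\Gamma_\theta(k)=\bigcap_{r>0}\overline{\operatorname{co}}\,\big\{\gamma_1(\beta;v+Y):\beta\in D,\ \|\beta-\theta\|<r,\ v\in k(\beta),\ Y\in\mathcal A(\beta)\big\}.\tag{2.3}$$

Here $\mathcal A(\beta)$ is the compact support of the martingale noise in the $\theta$-update at $\theta_n=\beta$. That noise is $H(\theta_n,\xi_n)$ minus its conditional mean given the history up to $(X_n,Z_n)$. It is centred, so $0\in\operatorname{co}\mathcal A(\beta)$.

BL's Theorem 3 asserts, for $\epsilon>0$ and sufficiently small $\delta$, that almost surely $\theta_n\to G$ and $G$ is a closed connected internally chain transitive invariant set of

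$$\dot\theta\in\hat\Gamma_\theta(h_\epsilon).\tag{2.4}$$

## 3 Convergence analysis

### 3.1 An overview of the proof

The proof has four steps, and only the first involves probability.

(i) Lemma 1 gives one averaged inequality, valid for both recursions.

(ii) Lemma 2 turns long stretches of a path into chains. It too is used on both timescales.

(iii) Lemma 3 shows that negligible slow time is spent near points that are not chain recurrent for the fast dynamics.

(iv) Lemma 4 identifies the limits of the slow path. Theorem 1 then follows from Lemma 2.

### 3.2 The proof of convergence

The variables $\xi_n$ take values in the finite set of tuples $(i,a,j,a',l)$ with feasible actions and $p(i,a,j)>0$. Given $y_0,\xi_0,\dots,\xi_{n-1}$, the law of $\xi_n$ is $Q_{w_n}(\xi_{n-1},\cdot)$. The matrix $Q_w$ moves $(\cdot,\cdot,i,\cdot,l-1)$ to $(i,a,j,a',l)$ with probability

$$\pi_u(i,a)\,p(i,a,j)\,\pi_u(j,a'),\qquad u=w+\delta\Delta_l .$$

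By Assumption 1, all the policies have the same irreducible aperiodic graph of state transitions. Every state can therefore be reached at every phase, and $Q_w$ is irreducible. Its stationary law $\mu_w$ is continuous in $w$ by Cramer's rule.

For a function $f(y,\xi)$, where $y=(\theta,w)$, write $\bar f(y)=\sum_\xi\mu_w(\xi)f(y,\xi)$. The mean updates of the algorithm are $\bar H$ and $\bar U$. For fixed $\theta$, the fast dynamics is

$$\dot w\in\bar U(\theta,w)-\mathcal N_C(w).\tag{3.1}$$

Let $\Lambda(\theta)$ be its set of chain recurrent points, which is closed by Definition 1. The corrected slow DI is

$$\dot\theta\in\operatorname{co}\bar h(\theta)-\mathcal N_D(\theta),\qquad \bar h(\theta)=\{\bar H(\theta,w):w\in\Lambda(\theta)\}.\tag{3.2}$$

**Lemma 1** *Let $(x_n,c,F,B)$ be either $(\theta_n,b,H,D)$ or $(w_n,a,U,C)$. Almost surely, for all $z\in B$ and $T>0$,*

$$\tfrac12\|x_n-z\|^2-\tfrac12\|x_m-z\|^2\le\sum_{k=m}^{n-1}c(k)\langle\bar F(y_k),x_k-z\rangle+o(1)\tag{3.3}$$

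*as $m\to\infty$, uniformly over $n\ge m$ with $\sum_{k=m}^{n-1}c(k)\le T$.*

*Proof* Projection onto $B$ does not increase the distance to $z$. Hence

$$\tfrac12\|x_{k+1}-z\|^2-\tfrac12\|x_k-z\|^2\le c(k)f(y_k,\xi_k)+\tfrac12K^2c(k)^2,$$

where $f(y,\xi)=\langle F(\theta,\xi),x-z\rangle$ and $x$ is the relevant component of $y$. The last term is summable, so it remains to replace $f$ by $\bar f$.

Since $Q_w$ is irreducible, the function $v(y,\cdot)=(I-Q_w+\mathbf 1\mu_w)^{-1}f(y,\cdot)$ is well defined. It is continuous in $y$ and satisfies $f-\bar f=v-Q_wv$. Put

$$r_k=\big(Q_{w_k}v(y_k,\cdot)\big)(\xi_{k-1}),\qquad M_k=v(y_k,\xi_k)-r_k .$$

The $M_k$ are bounded martingale differences, so $\sum_kc(k)M_k$ converges almost surely. By uniform continuity, and since $y_{k+1}-y_k\to0$ and $c(k+1)/c(k)\to1$,

$$c(k)\big(f(y_k,\xi_k)-\bar f(y_k)\big)=c(k)M_k+\big[c(k)r_k-c(k+1)r_{k+1}\big]+o(c(k)).$$

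Summed over $m\le k<n$, each of the three terms on the right is $o(1)$. Finally, $f$ is affine in $z$, so one null set serves for all $z$. □

For the rest of this subsection, fix a sample path on which Lemma 1 holds. Limits of paths are locally uniform.

**Lemma 2** *Let $\bar x$ be a bounded Lipschitz path on $[0,\infty)$. Suppose that $s_j'-s_j\to\infty$, $\bar x(s_j)\to x'$ and $\bar x(s_j')\to x''$. Suppose also that every subsequential limit of shifts $\bar x(r_j+\cdot)$, with $r_j\in[s_j,s_j']$, solves a given DI. Then for all $\eta,T>0$ there is an $(\eta,T)$-chain from $x'$ to $x''$ made of such limits.*

*Proof* For large $j$, every shift $\bar x(r+\cdot)$ with $r\in[s_j,s_j']$ is within $\eta/2$ of one of these limits on $[0,2T]$. Otherwise the Arzelà–Ascoli theorem, applied to a sequence of exceptions, gives a contradiction. Cut $[s_j,s_j']$ into intervals with lengths in $(T,2T]$, and replace the path on each interval by a nearby limit. □

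**Lemma 3** *If $\theta^*\in D$ and $w^*\in C\setminus\Lambda(\theta^*)$, then $(\theta^*,w^*)$ has an open neighbourhood $O$ such that*

$$\sum_{k:\ s\le t(k)<s+1}b(k)\,\mathbf 1\{y_k\in O\}\longrightarrow0\qquad(s\to\infty).\tag{3.4}$$

*Proof* Let $O_j$ be the open ball of radius $1/j$ about $(\theta^*,w^*)$. We claim that for some $j$,

$$j\le m<n,\quad y_m,y_n\in O_j,\quad t(n)-t(m)\le1/j\quad\Longrightarrow\quad\tau(n)-\tau(m)\le j.\tag{3.5}$$

Suppose not, and choose a violating pair $m_j<n_j$ for each $j$. For fixed $T$, all $k$ with $\tau(m_j)\le\tau(k)\le\tau(n_j)+T$ satisfy

$$\|\theta_k-\theta^*\|\le\frac{1+K}{j}+KT\sup_{l\ge j}\frac{b(l)}{a(l)}\longrightarrow0 .$$

Let $x$ be a subsequential limit of shifts $\bar w(r_j+\cdot)$ with $r_j\in[\tau(m_j),\tau(n_j)]$. The sums in (3.3) are Riemann sums, so for $0\le s<s'$ and $z\in C$,

$$\tfrac12\|x(s')-z\|^2-\tfrac12\|x(s)-z\|^2\le\int_s^{s'}\langle\bar U(\theta^*,x(r)),x(r)-z\rangle\,dr .$$

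Wherever $x$ is differentiable, this gives $\langle\bar U(\theta^*,x)-\dot x,\,z-x\rangle\le0$ for all $z\in C$. Thus $x$ solves (3.1) with $\theta=\theta^*$. Lemma 2 now gives $w^*\in\Lambda(\theta^*)$, a contradiction.

Take $O=O_j$ with $j$ as in (3.5), and split $[s,s+1)$ into $j$ intervals of length $1/j$. For large $s$, apply (3.5) to the first and last visits to $O$ in each interval. The steps $a(k)$ at the visits in that interval total at most $j+\sup_ka(k)$. The sum in (3.4) is therefore at most

$$j\Big(j+\sup_ka(k)\Big)\sup_{t(k)\ge s}\frac{b(k)}{a(k)},$$

which tends to zero. □

**Lemma 4** *Every limit $x:\mathbb R\to D$ of shifts $\bar\theta(r_j+\cdot)$ with $r_j\to\infty$ solves (3.2).*

*Proof* The path $x$ is Lipschitz. Let $s$ be a point of differentiability, put $\theta^*=x(s)$, and fix $z\in D$. Let $\alpha$ be any real number exceeding $\langle v,\theta^*-z\rangle$ for all $v\in\bar h(\theta^*)$.

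The compact set $\{\theta^*\}\times C$ is covered by the open set

$$\{(\theta,w):\langle\bar H(\theta,w),\theta-z\rangle<\alpha\}$$

together with finitely many of the neighbourhoods in Lemma 3. The same sets cover $\{\theta\}\times C$ for all $\theta$ near $\theta^*$. For small $\eta>0$ and large $j$, they therefore contain every $y_k$ with $t(k)\in[r_j+s,r_j+s+\eta]$. By (3.3) and (3.4),

$$\tfrac12\|x(s+\eta)-z\|^2-\tfrac12\|x(s)-z\|^2\le\alpha\eta .$$

Hence $\langle\dot x(s),\theta^*-z\rangle\le\alpha$. Since this holds for every admissible $\alpha$, the compact set $\bar h(\theta^*)$ is nonempty, and

$$\max_{z\in D}\ \min_{v\in\operatorname{co}\bar h(\theta^*)}\langle v-\dot x(s),z-\theta^*\rangle\le0 .$$

The function is affine in each variable and both sets are compact and convex. By the minimax theorem, a single $v$ works for all $z$. This says that $v-\dot x(s)\in\mathcal N_D(\theta^*)$. □

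**Theorem 1** *Let Assumptions 1–3 hold, and let $L\ge1$. Almost surely $\theta_n\to G$, and $G$ is a nonempty closed connected internally chain transitive invariant set of (3.2).*

*Proof* $G$ is a decreasing intersection of nonempty compact connected sets, so it has these three properties. Compactness also gives $\operatorname{dist}(\theta_n,G)\to0$. The limits in Lemma 4 take their values in $G$.

Given $x'\in G$, choose $s_j\to\infty$ with $\bar\theta(s_j)\to x'$. A subsequence of $\bar\theta(s_j+\cdot)$ converges, and by Lemma 4 its limit is a solution on $\mathbb R$ through $x'$. Thus $G$ is invariant.

Given also $x''\in G$, choose $s_j'\ge s_j+j$ with $\bar\theta(s_j')\to x''$. Lemma 2 supplies the required chains inside $G$. □

The theorem can also be stated with the operator (2.3). For a set-valued map $k$ on $D$, define its enlargement

$$k^{[\epsilon]}(\theta)=\{v:\operatorname{dist}((\theta,v),\operatorname{graph}k)\le\epsilon\}.$$

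**Corollary 1** *For every $\epsilon>0$, Theorem 1 holds with (3.2) replaced by $\dot\theta\in\hat\Gamma_\theta(\bar h^{[\epsilon]})$.*

*Proof* This is deferred to the Appendix. □

### 3.3 Recovering the Kuhn–Tucker points

The mean updates approach the intended ones when each perturbation is held long enough.

**Lemma 5** *As $\delta\to0$ and $\delta L\to\infty$, we have $\bar H\to h$ and $\bar U\to-\nabla_wR$ uniformly on $D\times C$.*

To pass from chain recurrent points to Kuhn–Tucker points, we use a condition that BL do not impose.

**Assumption 4** *For each $\theta\in D$, the set $\{R(\theta,w):w\in w(\theta)\}$ has empty interior.*

By Sard (1942), the critical values of a real $C^N$ function of at most $N$ variables form a null set. Applying this on each face shows that Assumption 4 holds when $C$ is a polytope and $\pi_w$ is $C^N$ in $w$. This covers Boltzmann policies on a box, as used in BL's experiments.

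**Lemma 6** *Let Assumption 4 hold, and let $O$ be an open subset of $D\times C$ containing the graph of $w(\cdot)$. If $\sup\|\bar U+\nabla_wR\|$ is small enough, then $O$ contains the graph of $\Lambda$.*

Both lemmas are proved in the Appendix.

**Theorem 2** *Let Assumptions 1–4 hold. For each $\epsilon>0$ there is $\delta_0>0$ such that, whenever $0<\delta\le\delta_0$ and $L\ge\delta^{-2}$, the conclusion of Theorem 1 holds for*

$$\dot\theta\in\hat\Gamma_\theta\big(h_0^{[\epsilon]}\big).\tag{3.6}$$

*Proof* Apply Lemma 6 to

$$O=\{(\theta,w):\operatorname{dist}((\theta,h(\theta,w)),\operatorname{graph}h_0)<\epsilon/4\}.$$

By Lemma 5, for small $\delta_0$ we have $\operatorname{graph}\Lambda\subset O$ and $\sup\|\bar H-h\|\le\epsilon/4$. Hence $\bar h^{[\epsilon/2]}(\theta)\subset h_0^{[\epsilon]}(\theta)$ for all $\theta$, and Corollary 1 applies. □

*Remark 1* The inclusions (2.4) and (3.6) come from the same map $h_0$ and the same operator. The first allows an error $\epsilon$ in the policy parameter. The second allows it in the Q-value parameter and the velocity.

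## 4 A counterexample – a two-state MDP

Let $S=A(i)=\{0,1\}$, and let the next state equal the action, so that $X_{n+1}=Z_n$. Take $d=N=1$ and

$$\phi_{i,a}=i,\qquad g\equiv-1,\qquad\pi_w(i,1)=w,\qquad C=[\tfrac14,\tfrac34],\qquad D=[-6,-1].$$

Let $0<\delta<\frac14$. The Hadamard construction gives $\Delta_n=(-1)^{\lfloor n/L\rfloor}$.

Under $\pi_w$ the states are independent Bernoulli variables with mean $w$. The single feature is nonzero, and $C$ is an interval. So BL's Assumptions 1–4 all hold, and we may use any step-sizes that satisfy their Assumption 5.

**Proposition 1** *Let $L=1$ or $L\ge3$, and let $\gamma\in(0,1)$. Almost surely $G$ is a single interior point of $D$. For every $\epsilon>0$, it is neither invariant nor internally chain transitive for (2.4).*

*Proof* From the definitions,

$$R(\theta,w)=\theta w,\qquad h(\theta,w)=-w\big(1+(1-\gamma w)\theta\big).$$

The update $H(\theta_n,\xi_n)$ is determined by $(\theta_n,X_n,Z_n)$. The martingale noise therefore vanishes, and $\mathcal A\equiv\{0\}$.

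Under $\mu_w$ at phase $l$, the state and the action are independent Bernoulli variables with means $w+\delta\Delta_{l-1}$ and $w+\delta\Delta_l$. Over one period, $\Delta_l$ averages to $0$ and $\Delta_{l-1}\Delta_l$ averages to $\rho=1-2/L$. Consequently

$$\bar U(\theta,w)=-\rho\theta,\qquad\bar H(\theta,w)=-w-\theta w+\gamma\theta(w^2+\rho\delta^2).\tag{4.1}$$

Since $\theta\le-1$ and $\rho\ne0$, every solution of (3.1) reaches the same endpoint $w^\circ$ of $C$ in bounded time and stays there. Thus $\Lambda(\theta)=\{w^\circ\}$. Put $\tilde w=w^\circ+\rho\delta^2/w^\circ$. There are two cases.

- If $L=1$, then $w^\circ=\frac14$ and $\tilde w=\frac14-4\delta^2\in(0,\frac14)$.
- If $L\ge3$, then $w^\circ=\frac34$ and $\tilde w=\frac34+\frac43\rho\delta^2\in(\frac34,\frac56)$.

In both cases $\tilde w\notin C$. With $\theta^*=-1/(1-\gamma\tilde w)\in(-6,-1)$, we have

$$\bar H(\theta,w^\circ)=-w^\circ(1-\gamma\tilde w)(\theta-\theta^*).$$

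The normal cone term cannot increase the distance to $\theta^*$, so all solutions of (3.2) approach $\theta^*$ at a uniform exponential rate. As $D$ is bounded, the only solution defined on all of $\mathbb R$ is the constant $\theta^*$. Theorem 1 gives $G=\{\theta^*\}$.

On the other hand,

$$h(\theta^*,w)=\gamma\theta^*w(w-\tilde w).$$

This has one sign on the whole of $C$ and is bounded away from zero. The same holds for $h(\beta,w)$, uniformly for $\beta$ near $\theta^*$, and there $\gamma_1(\beta;v)=v$. Hence $0\notin\hat\Gamma_{\theta^*}(h_\epsilon)$ for every $\epsilon$. No solution of (2.4) can stay in $G$ for a positive length of time. □

*Remark 2* For $L=1$, (4.1) gives $\bar U=+\nabla_wR$. The step that fails in BL is in the proof of their Theorem 2, where $w_n+\delta\Delta_n$ is treated as constant while the chain equilibrates.

The resulting error does not vanish with $\delta$. Here $w(\theta)=\{\frac34\}$, so the only zero of $h_0$ is $-1/(1-3\gamma/4)$. The actual limit $\theta^*$ tends to $-1/(1-\gamma/4)$ as $\delta\to0$. Thus Theorem 2 would be false with $L=1$. The case $L\ge3$ shows that it would also be false with (2.4) in place of (3.6).

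*Remark 3* One could read the algorithm as executing $Z_n'$ as the next action $Z_{n+1}$. This changes only the irreducible matrix $Q_w$, and the proof of Theorem 1 is unaffected. The published statement still fails. In the example with $L=1$, this reading gives $\bar U=-\theta$. Take $g\equiv1$ and $D=[1,6]$. Then $w^\circ=\frac14$, $\tilde w=\frac14-4\delta^2$ and $\theta^*=1/(1-\gamma\tilde w)$. Once again $h(\theta^*,w)=\gamma\theta^*w(w-\tilde w)$ has one sign on $C$.

## 5 Conclusions

The limit set of QW-FA has the properties asserted by BL, but for the inclusion (3.2) and not in general for (2.4). The proof needs one averaged distance inequality, one construction of chains, and a count of the time spent near non-recurrent points. It requires no uniqueness or stability for the fast dynamics and no regularity of the boundaries of the constraint sets. Holding the perturbations restores a description by Kuhn–Tucker points under Assumption 4. We have not determined whether that assumption can be removed from Theorem 2.

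## Appendix

We use the following observation twice. If a path $x$ in a closed convex set $B$ is differentiable at an interior time $s$, then

$$\langle\nu,\dot x(s)\rangle=0\quad\text{for all }\nu\in\mathcal N_B(x(s)),\tag{A.1}$$

because $\langle\nu,x(\cdot)\rangle$ has a maximum at $s$.

*Proof of Corollary 1* The vector $\gamma_1(\beta;v)$ is the projection of $v$ onto the tangent cone of $D$ at $\beta$, which is the polar of $\mathcal N_D(\beta)$ (Hiriart-Urruty and Lemaréchal 2001, Section A.5). Hence

$$v-\gamma_1(\beta;v)\in\mathcal N_D(\beta),\qquad\langle\nu,\gamma_1(\beta;v)\rangle\le0\quad\text{for }\nu\in\mathcal N_D(\beta).\tag{A.2}$$

It suffices to show that every solution of (3.2) solves the new DI. At almost every time, its position $\theta$ and velocity $u$ satisfy $u=\bar v-\nu$, with $\bar v\in\operatorname{co}\bar h(\theta)$ and $\nu\in\mathcal N_D(\theta)$.

Fix a vector $\ell$. For $s>0$ put $\beta=\Gamma_1(\theta-s\ell)$ and $q=(\theta-\beta)/s$. Then $q-\ell\in\mathcal N_D(\beta)$. Choose $v\in\bar h(\theta)$ with $\langle q,v\rangle\ge\langle q,\bar v\rangle$, and $Y\in\mathcal A(\beta)$ with $\langle q,Y\rangle\ge0$. Then

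$$\langle\ell,\gamma_1(\beta;v+Y)\rangle\ge\langle q,\gamma_1(\beta;v+Y)\rangle\ge\langle q,v+Y\rangle\ge\langle q,\bar v\rangle\ge\langle q,u\rangle .$$

The first two inequalities follow from (A.2) and $\theta\in D$. The last follows from $\langle\nu,\beta-\theta\rangle\le0$.

As $s\downarrow0$ we have $\beta\to\theta$, so $v\in\bar h^{[\epsilon]}(\beta)$ for small $s$. Also $q-\ell\to-\ell-\gamma_1(\theta;-\ell)\in\mathcal N_D(\theta)$, so (A.1) gives $\langle q,u\rangle\to\langle\ell,u\rangle$. Thus no $\ell$ strictly separates $u$ from any of the closed convex hulls in (2.3). Hence $u\in\hat\Gamma_\theta(\bar h^{[\epsilon]})$. □

*Proof of Lemma 5* For $u$ in a compact neighbourhood of $C$, a fixed power of the state transition matrix of $\pi_u$ has all its entries bounded below by a positive constant. These chains therefore converge to $d_u$ geometrically, uniformly in $u$ and in the initial law. Over a block of $L$ steps with $u=w+\delta e_l$, the total deviation of the state laws from $d_u$ is $O(1)$. Averaging over the $P$ blocks of a period gives

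$$\bar H(\theta,w)=\frac1P\sum_lh(\theta,w+\delta e_l)+O\Big(\frac1L\Big),$$

$$\bar U(\theta,w)=-\frac1{P\delta}\sum_lR(\theta,w+\delta e_l)\,e_l+O\Big(\frac1{\delta L}\Big).$$

The first claim follows from the uniform continuity of $h$. By Cramer's rule $d_w$ is continuously differentiable, so

$$R(\theta,w+\delta e_l)=R(\theta,w)+\delta e_l^T\nabla_wR(\theta,w)+o(\delta)$$

uniformly on $D\times C$. The second claim now follows from (2.1). □

*Proof of Lemma 6* Fix $(\theta^*,w^*)\in(D\times C)\setminus O$ and put $f=R(\theta^*,\cdot)$. We find a neighbourhood $V$ of $w^*$ that contains no chain recurrent point of

$$\dot x\in u(x)-\mathcal N_C(x),$$

for any field $u$ with $\sup\|u+\nabla f\|$ small enough. This suffices, because $\nabla_wR$ is uniformly continuous and the complement of $O$ is compact.

Let $E\subset C$ be compact and disjoint from $w(\theta^*)$. Since $\mathcal N_C$ has a closed graph, there is $\kappa_E\in(0,1]$ with $\operatorname{dist}(-\nabla f(x),\mathcal N_C(x))\ge3\kappa_E$ on $E$. Suppose that $\sup\|u+\nabla f\|\le\kappa_E$. Then $\|\dot x\|\ge2\kappa_E$ while a solution is in $E$. Also $\langle u(x),\dot x\rangle=\|\dot x\|^2$ by (A.1). At almost every time spent in $E$, therefore,

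$$\frac d{ds}f(x(s))\le-\|\dot x\|^2+\kappa_E\|\dot x\|\le-2\kappa_E^2.\tag{A.3}$$

The same identity gives $\|\dot x\|\le K':=1+\sup\|\nabla f\|$.

Choose $r>0$ so that $E_1=\{x\in C:\|x-w^*\|\le2r\}$ is disjoint from $w(\theta^*)$. Put $T_1=r/K'$ and $\sigma=\kappa_{E_1}^2T_1$. The set $f(w(\theta^*))$ is compact and has empty interior. So it misses some interval $[c,c']\subset(f(w^*)-\sigma,f(w^*))$ with $c<c'$. Define

$$E_2=\{x\in C:c\le f(x)\le c'\},\qquad V=\{x\in C:\|x-w^*\|<r,\ c'<f(x)<f(w^*)+\sigma\}.$$

Assume that $\sup\|u+\nabla f\|\le\min(\kappa_{E_1},\kappa_{E_2})$. A solution starting in $V$ stays in $E_1$ until time $T_1$, and by (A.3) it then has $f<c$. By (A.3) on $E_2$, a solution starting with $f<c'$ has $f\le c$ at all times after $T_2=(c'-c)/(2\kappa_{E_2}^2)$.

Given $x\in V$, take $\eta$ so small that all points of $C$ within $\eta$ of $x$ lie in $V$, and jumps of size $\eta$ change $f$ by less than $c'-c$. By induction, every piece of an $(\eta,T_1+T_2)$-chain from $x$ ends in $\{f\le c\}$. Since $f(x)>c'$, no such chain returns to $x$. □
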